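# Learning to Coordinate Without a Common Clock: Optimal Rates for Anonymous Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Brafman and Tennenholtz showed that two agents with identical payoffs can learn to play a stochastic game near-optimally in polynomial time without seeing each other's actions. Their agents must share a bound on the sizes of the action sets, and must begin learning at the same moment. We remove both requirements and obtain the optimal rate. In our algorithm, any number of anonymous agents run one program, whose only input is the accuracy $\epsilon$. They may be switched on at arbitrary times during an initial period of unknown length $\sigma$. Their average payoff is $\epsilon$-optimal after $\tilde O((HNA+\sigma)/\epsilon^2)$ steps, where $N$ is the number of states, $A$ is the number of joint actions, and $H$ is the bias span. When $\sigma\le HNA$, even a central controller cannot improve on this by more than logarithmic factors.

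## 1. Introduction

A team of learning agents has two things to find out: which joint behavior is good, and how its members can carry it out together. The standard model of this problem is the *common-interest stochastic game* (CISG), in which every agent receives the same payoff. Under *imperfect monitoring*, an agent sees the state and the payoff, but not the actions of its teammates.

Brafman and Tennenholtz (2003) proved that two agents can attain a near-optimal average payoff in an ergodic CISG in polynomial time under imperfect monitoring, provided that they share a polynomial bound on the number of each other's actions. Each agent simulates the deterministic single-agent algorithm R-MAX. All copies see the same history, so all select the same joint action. The agents find a common numbering of the joint actions by searching over orderings of the agents and over action-set sizes.

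Later work has improved either the rate or the assumptions. Chang, Jafarnia-Jahromi, and Jain (2021) and Xu, Bi, and Chang (2026) use the same simulation idea to transfer single-agent regret bounds to teams, in bandits and in episodic problems respectively. They assume an agreed ordering of the joint actions and a common start. Yongacoglu, Arslan, and Yüksel (2022) reach team-optimal policies without such an ordering, but their agents use synchronized phases and the guarantee is asymptotic. Their unsynchronized algorithm (2025) reaches an equilibrium, which need not be optimal. Finite-time results for staggered starts are known for multi-player bandits (Rosenski, Shamir, & Szlak, 2016; Boursier & Perchet, 2019), where they rely on the structure of collisions.

For a central controller in an average-reward problem, the minimax regret $\tilde O(\sqrt{HNAT})$ is attainable for large $T$ (Boone & Zhang, 2024). The best lower-order terms we know of are due to Zamir, Zurek, and Chen (2026). Their bounds give an $\epsilon$-optimal average after $\tilde O(HNA/\epsilon^2+HN^2A/\epsilon)$ steps if $H$ is known. If it is not, the second term becomes $H^2N^3A/\epsilon$.

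In this paper we show that $\tilde O((HNA+\sigma)/\epsilon^2)$ steps suffice for agents that have no identities, no shared randomness and no common clock. They need no bound on the number of teammates, on their action sets, or on $N$, $H$ and $\sigma$.

The main difficulty is the missing clock. An offset of one step is enough to make simulated copies of a learner disagree. We let the agents extract a clock from the sequence of states and payoffs. As long as this sequence is too regular to supply one, we show that random play is already near-optimal. Once it becomes irregular, each agent can compute four candidate clocks, one of which is common to the whole team. The agents are not told which one. They try the candidates in turn, and they measure the turns in lost payoff rather than in steps, so that a wrong candidate costs little.

Section 2 describes the model and the lower bounds. Section 3 states the main theorem and proves it in stages. Section 4 discusses special cases and limitations. The Appendix presents and analyzes the single-agent algorithm that we use in place of R-MAX.

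## 2. Background

We first define the games, and then the agents' knowledge and the parameters of our bounds.

### 2.1 Game Definitions

**Definition 1** *A CISG $M$ has states $S=\{1,\dots,N\}$ and finitely many agents, each with a finite action set. A joint action consists of one action for each agent, and $A$ denotes the number of joint actions. When joint action $a$ is played in state $s$, a payoff in $[0,1]$ and a next state are drawn from a distribution that depends only on $(s,a)$. All agents receive this same payoff.*

We write $r(s,a)$ for the mean payoff, and $P_{s,a}h$ for the expected value of a function $h$ at the next state. Deterministic payoffs in a known interval $[0,R_{max}]$ are a special case, after scaling.

Step $t$ is played in state $s_t$ and yields payoff $R_t$. *Time* $t$ is the moment between steps $t$ and $t+1$. We put $R(t,t']=R_{t+1}+\dots+R_{t'}$. The *induced MDP* is the Markov decision process in which one controller chooses the joint action. When its optimal long-run average payoff does not depend on the initial state, we denote it by $v(M)$.

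### 2.2 Assumptions, Complexity and Optimality

All agents run the same program, with independent private coins. An agent knows its own action set, and observes the state and the payoff at every step after it is switched on.

Each agent is switched on at some time in $\{0,\dots,\sigma\}$. We call $\sigma$ the *stagger*. An agent can count the steps since its own start, but it does not know the global time or the earlier history. Until it starts, its actions are arbitrary. An adversary may choose these actions and the starting times adaptively. In particular, agents may lose their memory and restart during the first $\sigma$ steps, since only the last start matters.

The following notion describes which payoffs can be learned, and how fast.

**Definition 2** *Let $g\in[0,1]$ and $H,K\ge1$. A $(g,H,K)$-certificate is a function $h:S\to[0,H]$ such that, in every state $s$, at least a fraction $1/K$ of the joint actions satisfy*
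$$r(s,a)+P_{s,a}h\ \ge\ g+h(s).$$
*We call these joint actions good.*

**Lemma 1** *(i) If the induced MDP is weakly communicating and its optimal bias function has span at most $H$, where $H\ge1$, then there is a $(v(M),H,A)$-certificate.*

*(ii) If the optimal expected $T'$-step average payoff is at least $g$ from every state, then there is a $(g,T',A)$-certificate.*

**Proof:** Part (i) is the average-reward optimality equation (Puterman, 1994).

For (ii), let $V_t^*$ be the optimal expected total payoff in $t$ steps, and put $h=\max_{0\le t<T'}(V_t^*-tg)$. Then $0\le h\le T'$. Fix $s$. Since $V^*_{T'}(s)-T'g\ge0=V_0^*(s)$, some $t\in\{1,\dots,T'\}$ has $V^*_t(s)-tg\ge h(s)$. The first action $a$ of an optimal $t$-step policy satisfies $r(s,a)+P_{s,a}h\ge V_t^*(s)-(t-1)g\ge g+h(s)$. □

We measure an algorithm by the step $T_0$ from which its actual average payoff, counted from step 1, is within $\epsilon$ of the goal. There are two lower bounds on $T_0$.

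The first holds even for a central controller. Jaksch, Ortner, and Auer (2010, Theorem 5) prove the following. For any algorithm and any integers $N,A\ge10$, $H\ge20\log_AN$ and $T\ge HNA$, some MDP with $N$ states, $A$ actions and diameter at most $H$ forces $\mathbb E[Tv(M)-R(0,T]]\ge0.015\sqrt{HNAT}$. The bias span is at most the diameter (Bartlett & Tewari, 2009). An average that is $\epsilon$-optimal with probability $1-\epsilon$ gives expected regret at most $2\epsilon T$. Taking $T=\max\{T_0,HNA\}$ shows that $T_0=\Omega(HNA/\epsilon^2)$ for $\epsilon\le1/200$.

The second is due to the stagger. Consider a one-state game that pays 1 if a certain agent plays its first action, and 0 otherwise. The adversary can hold the payoff at 0 for $\sigma$ steps, so $T_0\ge\sigma/\epsilon$. Hence, in the worst case,
$$T_0=\Omega\left(\frac{HNA}{\epsilon^2}+\frac\sigma\epsilon\right).\tag{1}$$

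## 3. The Algorithms

Throughout, $O(\cdot)$ hides only absolute constants. In Theorem 1 and its corollary, $\tilde O(x)$ means $O(x\log^{18}(2x/\delta))$. Our main result is the following.

**Theorem 1** *There is a program, whose only input is $\epsilon\in(0,1)$, with the following property. Suppose that it is run under imperfect monitoring, with stagger $\sigma$, by all agents of a CISG that has a $(g,H,K)$-certificate. Then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\frac{R(0,t]}{t}\ge g-\epsilon\qquad\text{for all } t\ge T_0=\tilde O\left(\frac{HNK+\sigma}{\epsilon^2}\right).$$
*If the agents are also given an integer $\sigma_0\ge\sigma$, the same holds with $T_0=\tilde O(HNK/\epsilon^2+\sigma_0/\epsilon)$. The computation at each step is polynomial in the elapsed time.*

By (1), with $K=A$, the first bound is optimal up to logarithmic factors when $\sigma\le HNA$. The second is optimal in the same sense for every $\sigma_0$.

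**Corollary 1** *Consider an ergodic CISG with any number of agents, and let $T_{mix}$ be the $\epsilon$-return mixing time of an optimal policy. With probability at least $1-\delta$, the average payoff is at least $v(M)-2\epsilon$ at all times after $\tilde O((T_{mix}NA+\sigma)/\epsilon^2)$.*

**Proof:** By the definition of $T_{mix}$, the expected $T_{mix}$-step average of that policy is at least $v(M)-\epsilon$ from every state. Apply Lemma 1(ii) with $g=\max\{v(M)-\epsilon,0\}$. □

The case of two agents and $\sigma=0$ gives Theorem 1 of Brafman and Tennenholtz (2003), without its shared bound and without its multiplicative loss in payoff.

The proof uses a single-agent algorithm, HOLD, which tries to hold its average payoff above a given target $\mu$. Its other parameters are the number $m$ of actions, a range $D$ and a resolution $\Delta$. HOLD is deterministic and does not need to know $N$. The Appendix describes it and proves the following.

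**Theorem 2** *There is an absolute constant $C_0\ge3$ for which the following holds. Consider an MDP with $N$ states, $m$ actions and a $(g,H,m)$-certificate. Let $T\ge2$, $\delta\in(0,1)$ and $L=\log_2(2TN/\delta)$. Suppose that $m$, $D$ and $1/\Delta$ are powers of two in $[1,T]$, that $D\ge C_0HL$, and that $0\le\mu\le g-7\Delta$. Then from any initial state, with probability at least $1-\delta$, HOLD obtains*
$$R(0,t]\ \ge\ \mu t-C_0L^6DNm/\Delta\qquad\text{for all }t\le T.$$

We prove Theorem 1 in five cases. Case 1 treats agents that start together, and Cases 2 and 3 treat agents that do not. Case 4 combines them when a horizon and a bound on the stagger are given. Case 5 removes these last assumptions. We fix a $(g,H,K)$-certificate $h$, which is used only in the analysis.

**Case 1: A common start and common parameters.** The agents do not need to number the joint actions. For every state $s$ and index $j\le m$, each agent privately draws one of its own actions, uniformly and independently. The draw can be made when it is first needed. Every agent then runs HOLD with the indices $1,\dots,m$ as actions. When HOLD selects $j$ in state $s$, the agent plays the action it drew for $(s,j)$.

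We call this a *run*. Every run uses new draws. A run is *common* if all agents begin it at the same time with the same $(\mu,m,D,\Delta)$.

**Lemma 2** *Suppose that a common run begins at time $t$, that its parameters are as in Theorem 2, and that $m\ge KL$. Conditional on the past, the following holds with probability at least $1-2\delta$. For all $t'\in[t,t+T]$ up to which all agents continue the run,*
$$R(t,t']\ge\mu(t'-t)-C_0L^6DNm/\Delta.$$

**Proof:** The private draws assign an independent uniform joint action to each pair $(s,j)$. They thereby define an MDP with $m$ actions. The probability that some state has no good index is at most $Ne^{-m/K}\le\delta$. Otherwise $h$ is a $(g,H,m)$-certificate for this MDP. All copies of HOLD see the same states and payoffs, so by induction they select the same indices. Until some agent leaves the run, play is therefore an execution of HOLD on this MDP, and Theorem 2 applies. □

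In Cases 2–4 the agents share a horizon $T\ge2$, which is a power of two, and an integer $W\ge1$. Each agent starts at a time $e\in[0,W]$, which we call its *origin*. We put $\lambda=1+\log_2T$.

**Case 2: Different origins and a regular history.** Associate with step $t$ the symbol
$$\omega_t=(\lfloor TR_t\rfloor,\ \min\{s_{t+1},T\}),$$
and let $y_t=(\omega_{t-2W},\dots,\omega_t)$. A step $t>4W$ is a *surprise* if $y_t$ differs from each of $y_{t-1},\dots,y_{t-2W}$. An agent *plays uniformly* at a step if it chooses a uniform action with fresh coins.

**Lemma 3** *Let $N\le T$ and fix $t\ge4W$. With probability at least $1-\delta$, the following holds for all $t'>t$. If all agents play uniformly in steps $t+1,\dots,t'$ and none of these steps is a surprise, then*
$$R(t,t']\ge(g-1/T)(t'-t)-H-2HK\ln(1/\delta).$$

**Proof:** Given the past, at most one value of $\omega_i$ avoids a surprise. Indeed, suppose that one value gives $y_i=y_{i-p}$ and another gives $y_i=y_{i-p'}$, with $1\le p,p'\le2W$. These values are $\omega_{i-p}$ and $\omega_{i-p'}$. The two equalities, read at positions $i-p'$ and $i-p$ respectively, show that both values equal $\omega_{i-p-p'}$.

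Let $\pi_i$ be the conditional probability, given the past, that step $i$ is a surprise. Suppose that all agents play uniformly at step $i$ and that no surprise occurs. Then every outcome that avoids a surprise has next state $s_{i+1}$ and payoff at most $R_i+1/T$. So each good joint action $a$ satisfies
$$g+h(s_i)\le R_i+1/T+h(s_{i+1})+(H+1)\Pr(\text{surprise}\mid\text{past},a).$$
A good joint action is drawn with probability at least $1/K$. Therefore
$$g+h(s_i)-R_i-1/T-h(s_{i+1})\le2HK\pi_i.\tag{2}$$

Since $(1-\pi)e^\pi\le1$, the process $\mathbf 1\{\text{no surprise in }(t,t']\}\exp(\sum_{t<i\le t'}\pi_i)$ is a nonnegative supermartingale in $t'$. With probability at least $1-\delta$ it never exceeds $1/\delta$. On this event, summing (2) proves the claim. □

**Case 3: Different origins and a surprise.** The agents cannot simply restart at the first surprise they see. Surprises may be frequent, and different agents would then pick different ones. So we first thin them out. The construction is a quantitative form of the marker lemma of Krieger (1982). It uses a color reduction in the manner of Linial (1992), followed by the ruling-set procedure of Awerbuch, Goldberg, Luby, and Plotkin (1989).

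Put $\Lambda=(24\lambda+4)W$. Let $\tau$ be the first surprise after time $2\Lambda+2W$, with $\tau=\infty$ if there is none.

**Lemma 4** *Let $2W<T$. There is a deterministic rule by which an agent with origin $e$ computes, from its own observations, four numbered times in $[e,e+2W)$, called anchors. An anchor may become known late or never, but it is not revised. If $\tau<\infty$, then every agent knows all its anchors by time $\tau+2\Lambda$, and for some $c\in\{1,2,3,4\}$ all agents have the same $c$-th anchor.*

**Proof:** *Colors.* Read $y_t$ as an integer of at most $2\lambda T$ bits. If $t$ is a surprise, the $2W$ differences $y_t-y_{t-1},\dots,y_t-y_{t-2W}$ are nonzero. Together they have fewer than $2\lambda T^2\le2T^3$ prime divisors. Let $p$ be the least prime that divides none of them. The $n$-th prime is at most $n^2$ for $n\ge2$, so $p\le4T^6$. The *color* of $t$ is the pair $(p,\ y_t\bmod p)$, written with $12\lambda$ bits. Two surprises within distance $2W$ have different colors, by the choice of $p$ for the later one.

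*Marks.* Start with the set of all surprises and perform $12\lambda$ rounds. In round $i$, delete every remaining point whose color has $i$-th bit 1 and which is within $2W$ of a remaining point whose color has $i$-th bit 0. Call the final survivors *marks*. They have three properties.

- Distinct marks are more than $2W$ apart. Otherwise their colors would differ in some bit, and one of them would have been deleted in that round.
- Every surprise is within $24\lambda W$ of a mark. This is because a point deleted in a round is within $2W$ of a point that survives the round.
- Whether $t$ is a mark depends only on the symbols in $[t-\Lambda,t+\Lambda]$, and not on the value of $t$.

Thus an agent with origin $e$ can decide, at time $t+\Lambda$, whether a given $t>e+\Lambda$ is a mark.

*Landmarks.* For $i\in\{0,1\}$, the agent's $i$-th *landmark* is the first mark after time $e+\Lambda+iW$. Agents can disagree about it only if $(\Lambda+iW,\Lambda+(i+1)W]$ contains a mark. At most one of these two intervals does. So for some $i$, all agents have the same $i$-th landmark.

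If $\tau<\infty$, there is a mark in $[\tau-\Lambda,\tau+\Lambda]$, and this mark is later than $\Lambda+2W$. Hence all landmarks are known by time $\tau+2\Lambda$.

*Anchors.* For each of its two landmarks $\ell$ and each $i'\in\{0,1\}$, the agent takes as an anchor the least time that is at least $e$ and is congruent to $\ell+i'W$ modulo $2W$. It can do this with its own step counter. Agents with the same $\ell$ can disagree about this anchor only if $[0,W)$ contains a time congruent to $\ell+i'W$. This happens for at most one $i'$. □

**Case 4: A known horizon and a known bound on the stagger.** The agents do not know which anchor is common, which parameters are right, or which target is attainable. They cycle through the possibilities. Zhu and Nowak (2020) choose among random subsets of bandit arms by comparing their shortfalls from a known optimal value. Here the value is unknown, and the schedule must also tolerate different origins.

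An *option* is either the word "uniform" or a tuple $(c,m,D,\Delta,w)$, where $c\in\{1,2,3,4\}$ and $m,D,1/\Delta,1/w$ are powers of two in $[1,T]$. There are $Q=1+4\lambda^4$ options, which the program numbers $0,\dots,Q-1$. Put $b=256W$ and
$$t_0=\beta_0=Qb,\qquad t_{j+1}=t_j+\left\lfloor\frac{t_j}{4Q}\right\rfloor,\qquad\beta_{j+1}=\beta_j+3Qb.$$
For a time $o$ and for $t\ge o+t_j$, define
$$u_j^o=\min\left\{1,\frac{R(o,o+t_j]+\beta_j}{t_j}\right\},\qquad f_j^o(t)=u_j^o\,(t-o-t_j)-R(o+t_j,t],$$
$$\theta_j^o(t)=\max_{o+t_j\le t'\le t}f_j^o(t').$$
Thus $u_j^o$ is an aspiration level, set somewhat above the average payoff so far. The *clock* $\theta^o_j$ records the largest shortfall from this level. It starts at 0, never decreases, and grows by at most 1 per step.

An agent with origin $e$ acts as follows.

- At a time $t$ with $e+t_j\le t<e+t_{j+1}$, it is in *phase* $j$ and in *slot* $k=\lfloor\theta_j^e(t)/b\rfloor$. The option of this slot is the one numbered $k\bmod Q$.
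- Suppose that the option is $(c,m,D,\Delta,w)$, that the agent knows its $c$-th anchor $o$, and that $t$ is the first time at which $\theta^o_j\ge kb+b/4$. Then the agent begins a run with parameters $m,D,\Delta$ and target $\mu=\max\{u^o_j-w,0\}$. It continues the run until its slot or its phase ends.
- Whenever it is not in a run, it plays uniformly.

The agent's own clock selects the option. The start and the target of the run depend only on the anchor, so they are exactly the same for agents that share it.

**Lemma 5** *Let $G=6400Q^2\lambda$ and $L=\log_2(6T^2N/\delta)$. With probability at least $1-\delta$, for all $t\le T$,*
$$R(0,t]\ \ge\ gt-GW-O(L^8HNK\,T/W).$$

**Proof:** If $Qb\ge T$, then $GW\ge T$ and there is nothing to prove. So assume that $Qb<T$. In particular, Lemma 4 applies. Note also that $2\Lambda+2W<Qb-1$.

*Parameters.* Let $m^*$ and $D^*$ be the least powers of two with $m^*\ge KL$ and $D^*\ge C_0HL$. Let $\Delta^*$ be the least number of the form $2^i$, $i\in\mathbb Z$, with
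$$C_0L^6D^*Nm^*/\Delta^*\le b/8.$$
Then $\Delta^*=O(L^8HNK/W)$. Put $\gamma=g-7\Delta^*$. It suffices to prove that $R(0,t]\ge\gamma t-GW$, and we may assume that $\gamma>0$. Then $\Delta^*<1$, and each of $N,m^*,D^*,1/\Delta^*$ is at most $b/8\le T$.

Apply Lemmas 2 and 3 with $\delta/(3T)$ in place of $\delta$, at each possible starting time in $[t_0,T)$. Note that $g-1/T\ge\gamma$ and $H+2HKL\le b/8$. So with probability at least $1-\delta$, the following hold for all $t_0\le t'<t''\le T$.

(a) If a common run with parameters $m^*,D^*,\Delta^*$ and target $\mu\in[0,\gamma]$ begins at $t'$, and all agents continue it until $t''$, then $R(t',t'']\ge\mu(t''-t')-b/8$.

(b) If all agents play uniformly throughout $(t',t'']$ and this interval has no surprise, then $R(t',t'']\ge\gamma(t''-t')-b/8$.

The rest of the proof is deterministic.

*All clocks are close.* Let $0\le o\le o'\le3W$. Shifting a window by at most $3W$ steps changes its total payoff by at most $3W$. Hence
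$$|u^o_j-u^{o'}_j|\le3W/t_j.\tag{3}$$
For $o'+t_j\le t\le t_{j+1}$ we have
$$f_j^o(t)-f_j^{o'}(t)=f_j^o(o'+t_j)+(u_j^o-u_j^{o'})(t-o'-t_j).$$
Both terms on the right have absolute value at most $3W$. Before time $o'+t_j$ we have $f_j^o\le3W$. Therefore
$$|\theta_j^o(t)-\theta_j^{o'}(t)|\le6W\qquad\text{for }t_j+3W\le t\le t_{j+1}.\tag{4}$$
All origins and all anchors lie in $[0,3W]$, so (3) and (4) apply to them.

*The induction.* We show that $R(0,t_j]\ge\gamma t_j-\beta_j$ whenever $t_j\le T$. This is clear for $j=0$. Assume it for $j$, and write $u,f,\theta$ for $u_j^0,f_j^0,\theta_j^0$. Put $z=u-\gamma$. The hypothesis and the definition of $u$ give
$$z\ge0,\qquad R(0,t_j]\ge\gamma t_j-\beta_j+zt_j.\tag{5}$$

Fix $t$ with $t_j\le t\le\min\{t_{j+1},T\}$. For $i\ge0$, *cycle* $i$ lasts from the first time that $\theta\ge iQb$ to the first time that $\theta\ge(i+1)Qb$. Consider the cycles completed by time $t$. Each lasts at least $Qb-1>2\Lambda$ steps, so at most two of them meet $[\tau,\tau+2\Lambda]$. We claim that each of the others contains an interval $(t',t'']$ with
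$$z(t''-t')\ge b/4.\tag{6}$$

To prove the claim, choose a slot number $k\in[iQ,(i+1)Q)$ and a time $o$ as follows.

- If the cycle ends before $\tau$, let $k$ carry the option "uniform", and let $o=0$.
- If the cycle begins after $\tau+2\Lambda$, let $o$ be the common anchor given by Lemma 4, and let $c$ be its number. Let $w$ be the least member of $\{1,1/2,\dots,1/T\}$ with $w\ge u_j^o-\gamma$. Let $k$ carry the option $(c,m^*,D^*,\Delta^*,w)$.

Let $t'$ be the first time at which $\theta_j^o\ge kb+b/4$. Let $t''$ be the first time at which $\theta\ge(k+1)b-6W$. Clocks grow by at most 1 per step, so both times are at least $t_j+3W$. By (4), $t'<t''$, both times lie in the cycle, and every agent is in phase $j$ and slot $k$ at all times in $[t',t'')$. Moreover, $f(t'')=\theta(t'')$ and $f(t')\le\theta(t')\le kb+b/4+1+6W$. Thus
$$u(t''-t')-R(t',t'']=f(t'')-f(t')\ge3b/4-13W.\tag{7}$$

We now bound the left side of (7) from above. For the first kind of cycle, (b) bounds it by $z(t''-t')+b/8$.

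For the second kind, all agents know $o$ at time $t'$. They begin a common run at that time, with a target $\mu\in[0,\gamma]$, and continue it until $t''$. By (3) and the choice of $w$,
$$u-\mu\le\frac{3W}{t_j}+w\le2z+\frac{9W}{t_j}+\frac1T.$$
Since $t''-t'\le t_j\le T$, statement (a) bounds the left side of (7) by $2z(t''-t')+10W+b/8$.

For both kinds we obtain $2z(t''-t')\ge5b/8-23W\ge b/2$, which proves (6).

Intervals from different cycles are disjoint. So at most $4z(t-t_j)/b+2$ cycles are completed by time $t$. Consequently
$$\theta(t)\le4Qz(t-t_j)+3Qb\le zt_j+3Qb.$$
Together with (5), this gives
$$R(0,t]\ \ge\ R(0,t_j]+u(t-t_j)-\theta(t)\ \ge\ \gamma t-\beta_{j+1}.$$
In words, the loss caused by too high an aspiration is covered by the earlier surplus that produced it. This completes the induction and also covers the times inside each phase. For $t\le t_0$, the bound $R(0,t]\ge\gamma t-\beta_0$ is trivial.

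Finally, $t_{j+1}\ge(1+1/(8Q))t_j$, so $t_j$ at least doubles every $8Q$ phases. Thus $t_j\le T$ implies $j+1\le8Q\lambda$, and then $\beta_{j+1}\le25Q^2\lambda b=GW$. □

**Case 5: Unknown horizon and unknown stagger.** Each agent divides its own lifetime into consecutive epochs of lengths $T=2,4,8,\dots$. In the epoch of length $T$ it runs the algorithm of Case 4 afresh, with
$$W=\left\lceil\frac{\epsilon T}{4G}\right\rceil+\sigma_0.$$
Here $G=O(\lambda^9)$ is the function of $T$ defined in Lemma 5, and $\sigma_0=0$ if no bound on the stagger is given.

For the analysis, divide global time into the blocks $(T-2,2T-2]$, for $T=2,4,8,\dots$. Every agent begins its epoch of length $T$ between times $T-2$ and $T-2+\sigma$. The *loss* on an interval is $g$ times its length, minus the payoff obtained in it.

If $\sigma\le W$, apply Lemma 5 to the block, with failure probability $\delta/T$. The loss on every initial part of the block is then at most
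$$\frac{\epsilon T}4+G(1+\sigma_0)+O\left(\frac{L^8G\,HNK}{\epsilon}\right).$$
If $\sigma>W$, the loss is at most $T\le4G\sigma/\epsilon$. This second situation does not arise when $\sigma_0\ge\sigma$.

The failure probabilities sum to at most $\delta$. By step $t$, only $O(\log2t)$ blocks have begun, and their lengths sum to at most $2t$. For these blocks, $L$ and $\lambda$ are $O(\log(2tN/\delta))$. Hence, with probability at least $1-\delta$, for all $t$,
$$gt-R(0,t]\le\frac{\epsilon t}2+O\left(Y\log^{18}\frac{2tN}\delta\right).$$
Here $Y=(HNK+\sigma)/\epsilon$ if no bound is given, and $Y=HNK/\epsilon+\sigma_0$ otherwise. Since $N\le Y$, the last term is at most $\epsilon t/2$ for all $t\ge T_0$, where $T_0=\tilde O(Y/\epsilon)$.

Marks, clocks and the steps of HOLD can all be computed in time polynomial in the length of the current epoch. This proves Theorem 1. □

## 4. Discussion

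We have shown that a team can learn at the rate of a central controller without identities, without knowledge of its own size or action sets, and without a common clock. The agents need only a common program and a common view of the states and payoffs. They do need private coins, since identical deterministic agents that start together would always choose identical actions.

The number $n$ of agents enters Theorem 1 only through $K$. No search over the $n!$ orderings of the agents is needed. Moreover, $K$ can be far smaller than $A$. For example, agents whose actions have no effect leave $K$ unchanged, however many of them there are. The program does not depend on the certificate, so the theorem may be applied with whichever certificate gives the best bound.

In a repeated game we may take $N=H=1$. If a fraction $1/K$ of the joint actions have mean payoff at least $g$, the team reaches $g-\epsilon$ within $\tilde O((K+\sigma)/\epsilon^2)$ steps. At the other extreme, Lemma 1(ii) needs no ergodicity. In any finite CISG, the team approaches the optimal long-run payoff of the worst initial state.

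The result has three limitations. First, optimality is with respect to the span parameter $H$. We do not claim that Corollary 1 is tight in terms of $T_{mix}$. Second, when $\sigma$ is unknown and much larger than $HNA$, our term $\sigma/\epsilon^2$ exceeds the term $\sigma/\epsilon$ in (1), and we do not know which is correct. Third, the constants and the logarithmic factors are large, and we have not tried to reduce them.

## Appendix A. The HOLD Algorithm

HOLD is a model-based algorithm that aims at a prescribed payoff level, as in the satisficing problem of Hajiabolhassan and Ortner (2025). Like real-time dynamic programming (Barto, Bradtke, & Singh, 1995), it revises an optimistic value table only at the current state. Its bonus is inversely proportional to the visit count, as in the work of Lee and Oh (2025).

For a state-action pair $x=(s,j)$, let $r_x$ and $P_x$ be the mean payoff and the transition law. Let $\hat r_{x,n}$ and $\hat P_{x,n}$ be their empirical versions after $n$ plays of $x$.

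**Initialize:** Set $V(s)=D$ for every state. An entry is created when its state is first seen.

**Repeat:** Let $s$ be the current state. Call an action $j$ *acceptable* if $x=(s,j)$ has never been played, or if it has been played $n\ge1$ times and
$$\hat r_{x,n}+\hat P_{x,n}V+\frac{D}{\Delta n}\ \ge\ V(s)+\mu+4\Delta.$$

- While no action is acceptable and $V(s)>0$, decrease $V(s)$ by $\Delta$.
- Play the first acceptable action, or action 1 if there is none. Record the payoff and the next state.

We now prove Theorem 2. The table $V$ depends on the samples, and a union bound over all tables for each pair would cost an extra factor of $N$. We avoid this by using the fact that the total decrease of $V$ is at most $ND$.

Let $x_i$ be the pair played at step $i$, and let $n_i$ be the number of its earlier plays. We may suppose that the outcomes of each pair are read from an i.i.d. list, with independent lists for different pairs. We write $\mathrm{Var}_x$ for variance under $P_x$.

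We use a standard inequality of Freedman type. Let $\xi_i$ be martingale differences with $|\xi_i|\le1/\nu$ and conditional variances $v_i$. Then
$$\Pr\Big(\exists n:\ \sum_{i\le n}\xi_i>\nu\sum_{i\le n}v_i+z/\nu\Big)\le e^{-z}.\tag{8}$$
It follows from $e^y\le1+y+y^2$ for $|y|\le1$ and the maximal inequality for nonnegative supermartingales. Below we define four events, E1–E4, each of probability at least $1-\delta/4$. The constants hidden in $O(\cdot)$ do not depend on $C_0$.

**Step 1: An acceptable action is always found.** By (8) with $\nu=\Delta$ and a union bound, we obtain the first event.

**E1.** For all $x$ and $n\ge1$, $|\hat r_{x,n}-r_x|\le\Delta+O(L)/(\Delta n)$. For all $t$, $R(0,t]\ge\sum_{i\le t}r_{x_i}-\Delta t-O(L)/\Delta$.

Let $h$ be the certificate, and put $\tilde h=h+\Delta h^2/(2H)$. Then $0\le\tilde h\le2H$. On $[0,H]$, the derivative of $y\mapsto y+\Delta y^2/(2H)$ lies in $[1,1+\Delta]$, so $\mathrm{Var}_x\tilde h\le4\mathrm{Var}_xh$. For a good pair $x=(s,j)$, convexity of this quadratic gives
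$$P_x\tilde h\ \ge\ \tilde h(s)+\Big(1+\frac{\Delta h(s)}H\Big)(g-r_x)+\frac\Delta{2H}\mathrm{Var}_xh\ \ge\ \tilde h(s)+g-r_x-\Delta+\frac{\Delta}{8H}\mathrm{Var}_x\tilde h.$$
Inequality (8) with $\nu=\Delta/(8H)$ gives the second event.

**E2.** For all $x$ and $n\ge1$, $\hat P_{x,n}\tilde h\ge P_x\tilde h-\frac\Delta{8H}\mathrm{Var}_x\tilde h-O(HL)/(\Delta n)$.

On E1 and E2, if $C_0$ is large enough, every good pair satisfies
$$\hat r_{x,n}+\hat P_{x,n}\tilde h+\frac D{\Delta n}\ge\tilde h(s)+g-2\Delta\ge\tilde h(s)+\mu+5\Delta.$$
So whenever $V\ge\tilde h$ and $V(s)<\tilde h(s)+\Delta$, a good action is acceptable at $s$. Initially $V\ge\tilde h$, and it follows that no decrement violates this inequality. It also follows that an action is acceptable whenever $V(s)=0$. Hence HOLD always plays an acceptable action.

**Step 2: Light sequences.** Let $\rho$ range over the $J=1+\log_2(D/\Delta)$ numbers $\Delta,2\Delta,4\Delta,\dots,D$. The *$\rho$-slice* of $y\in[0,D]$ is
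$$[y]_\rho=\min\{\max\{y-\rho+\Delta,0\},\rho\}.$$
The slices sum to $y$. If $y$ is a multiple of $\Delta$ and $[y]_\rho\ne0$, then $y\ge\rho$. Define
$$\mathcal E_x(U)=\sum_\rho\frac{\mathrm{Var}_x[U]_\rho}{\rho},\qquad\psi(y)=\frac1J\sum_\rho\frac1\rho\int_0^y[y']_\rho\,dy'.$$
The function $\psi$ is nonnegative and 1-Lipschitz, and $\psi(0)=0$.

A convex function $\phi$ whose derivative is $(1/\rho)$-Lipschitz satisfies
$$\phi(y)\ge\phi(y_0)+\phi'(y_0)(y-y_0)+\frac\rho2(\phi'(y)-\phi'(y_0))^2.$$
Apply this to each term of $J\psi$ with $y_0=P_xU$, and take expectations. We get
$$\mathcal E_x(U)\le2J\big(P_x\psi(U)-\psi(P_xU)\big).\tag{9}$$

Put $q=\lceil\log_2(1+ND/\Delta)\rceil$ and $\kappa=\Delta/(80J(q+1))$. Both $J$ and $q$ are $O(L)$.

Call a sequence of functions $U_1,\dots,U_T:S\to\{0,\Delta,2\Delta,\dots,D\}$ *light* if $\{1,\dots,T\}$ can be cut into intervals such that the sequence is constant on each interval, and the $\ell_1$ norms of these functions, one per interval, sum to at most $ND$.

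The $\rho$-slice of a light sequence is described by at most $ND/\rho$ records of the form (first step, last step, state, nonzero value). So the number of possible $\rho$-slices is at most
$$(1+NT^4)^{ND/\rho}=\exp(O(LND/\rho)).\tag{10}$$
The two remaining events concern all light sequences at once. They therefore apply to sequences that depend on the entire execution.

**E3.** For every light sequence, and for $\chi(y)$ equal to $y$, $-y$ or $\psi(y)$,
$$\sum_{i\le T}\big(P_{x_i}\chi(U_i)-\chi(U_i(s_{i+1}))\big)\le\kappa\sum_{i\le T}\mathcal E_{x_i}(U_i)+O(L^2ND/\kappa).$$

To obtain E3, write $\chi(y)=\sum_\rho\chi_\rho([y]_\rho)$, where $\chi_\rho(y)=\chi(\rho-\Delta+y)-\chi(\rho-\Delta)$. Each $\chi_\rho$ is 1-Lipschitz, so it increases neither range nor variance. For a fixed $\rho$-slice, apply (8) with $\nu=\kappa/\rho$ and $z=O(LND/\rho)$. Take a union bound using (10), and sum over $\rho$.

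**E4.** For every light sequence there are numbers $Y_x\ge0$, with $\sum_xY_x=O(L^2DNm/\kappa)$, such that for all $x$, $i$ and $n\ge1$,
$$|(\hat P_{x,n}-P_x)U_i|\le\kappa\mathcal E_x(U_i)+Y_x/n.$$

To obtain E4, we pay for the union bound once for all pairs together, a device also used by Zhang, Chen, Lee, and Du (2024). Fix a $\rho$-slice $(\varphi_1,\dots,\varphi_T)$, put $\nu=\kappa/\rho$, and let
$$Z_x=\max\Big\{0,\ \sup_{i\le T,\,n\ge1}\big(\nu n|(\hat P_{x,n}-P_x)\varphi_i|-\nu^2n\mathrm{Var}_x\varphi_i\big)\Big\}.$$
By (8), $\Pr(Z_x>z)\le2Te^{-z}$, so $\mathbb Ee^{Z_x/2}\le3T$. The variables $Z_x$ depend on separate lists, so they are independent. Hence
$$\Pr\Big(\sum_xZ_x>z\Big)\le(3T)^{Nm}e^{-z/2}.$$
By (10), with the required probability, $\sum_xZ_x=O(L(Nm+ND/\rho))$ for every $\rho$ and every $\rho$-slice. Given a light sequence, let $Y_x$ be the sum of $\rho Z_x/\kappa$ over its $J$ slices. These numbers have the stated properties.

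From now on we assume E1–E4.

**Step 3: Decomposing the value table.** Fix $t\le T$. List the successive tables up to step $t$ as $V^1\ge V^2\ge\cdots$, with one new table per decrement. There are at most $ND/\Delta$ decrements, so we can repeat the last table until the list has length $2^q$. Let $V^{k(i)}$ be the table in force when the action of step $i$ is chosen. For $i\le t$ and $0\le\ell\le q$, define
$$F_{\ell,i}=V^{2^\ell\lceil k(i)/2^\ell\rceil},\qquad F_{q+1,i}=0,\qquad U_{\ell,i}=F_{\ell,i}-F_{\ell+1,i}.$$
Set $U_{\ell,i}=0$ for $i>t$.

Each sequence $U_\ell$ is light. For $\ell<q$, its nonzero values are of the form $V^{(2p-1)2^\ell}-V^{2p\cdot2^\ell}$, and each $p$ occupies one interval of steps. These differences cover disjoint parts of the list, so their norms sum to at most $ND$. For $\ell=q$, the sequence equals $V^{2^q}$ at all steps up to $t$.

Let $Y_x$ now be the sum of the numbers that E4 gives for $U_0,\dots,U_q$. From here on, sums over $i$ run from 1 to $t$. Put
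$$E_i=\sum_{\ell=0}^q\mathcal E_{x_i}(U_{\ell,i}),\qquad E=\sum_iE_i,\qquad\eta_i=\kappa E_i+\frac{Y_{x_i}+2D/\Delta}{\max\{n_i,1\}}.$$
For a sequence $F$, write $d_i(F)=P_{x_i}F_i-F_i(s_i)$. We claim that for some $X=O(L^6DNm/\Delta)$, the number $\Gamma=\kappa E+X$ satisfies
$$\sum_i\eta_i\le\Gamma,\qquad\Big|\sum_id_i(F_\ell)\Big|\le\Gamma\quad\text{for all }\ell.\tag{11}$$

For the first inequality, note that $\sum_xY_x=O(L^3DNm/\kappa)$ and $1/\kappa=O(L^2/\Delta)$. Also, the sum of $1/\max\{n_i,1\}$ over the plays of any one pair is $O(L)$.

For the second, split $d_i(F_\ell)$ into $P_{x_i}F_{\ell,i}-F_{\ell,i}(s_{i+1})$ and $F_{\ell,i}(s_{i+1})-F_{\ell,i}(s_i)$. Since $F_\ell=U_\ell+\dots+U_q$, E3 bounds the absolute value of the sum of the first parts by $\kappa E+O(L^3ND/\kappa)$. The second parts telescope, apart from the changes in $F_{\ell,i}$. This function is nonincreasing in $i$, so their sum has absolute value at most $D+ND$. This proves (11).

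We take $X$ large enough that $\Gamma$ also exceeds $ND$ and the right side of E3 for each $U_\ell$.

**Step 4: Bounding the drifts.** The action played at step $i$ is acceptable for $F_{0,i}$. By E1 and E4,
$$r_{x_i}+d_i(F_0)\ge\mu+3\Delta-\eta_i.\tag{12}$$
This also holds when $n_i=0$, because then $\eta_i\ge D+1$ and $\mu+3\Delta\le1$. In particular, $d_i(F_0)\ge-1-\eta_i$. With (11), this gives $\sum_i|d_i(F_0)|\le2t+3\Gamma$.

Next we show that for $\ell\le q$,
$$d_i(F_\ell)\le\max\{d_i(F_0),\ 1+\eta_i\}.\tag{13}$$
If $F_{\ell,i}(s_i)=F_{0,i}(s_i)$, then $d_i(F_\ell)\le d_i(F_0)$, because $F_{\ell,i}\le F_{0,i}$.

Otherwise, consider the last decrement at $s_i$ up to the table $F_{\ell,i}$. Say that it changes $V^{k-1}$ into $V^k$. It occurs after step $i$, at a moment when $x_i$ has been played $n>n_i$ times and is not acceptable. Therefore
$$\hat P_{x_i,n}F_{\ell,i}\le\hat P_{x_i,n}V^{k-1}\le V^k(s_i)+\mu+5\Delta\le F_{\ell,i}(s_i)+1.$$
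By E4, replacing $\hat P_{x_i,n}$ by $P_{x_i}$ on the left costs at most $\eta_i$. This proves (13).

By (13), the positive parts of $d_i(F_\ell)$ sum to at most $3t+4\Gamma$. By (11), $\sum_i|d_i(F_\ell)|\le6t+9\Gamma$. Hence
$$\sum_i|d_i(U_\ell)|\le12t+18\Gamma.\tag{14}$$

**Step 5: Conclusion.** Fix $\ell$ and write $U_i$ for $U_{\ell,i}$. The quantity $P_{x_i}\psi(U_i)-\psi(P_{x_i}U_i)$ is the sum of three terms:
$$P_{x_i}\psi(U_i)-\psi(U_i(s_{i+1})),\qquad\psi(U_i(s_{i+1}))-\psi(U_i(s_i)),\qquad\psi(U_i(s_i))-\psi(P_{x_i}U_i).$$
Summed over $i$, the first terms give at most $\Gamma$, by E3. The second terms telescope on each interval of the light sequence, and give at most $ND\le\Gamma$. The third terms give at most $12t+18\Gamma$, by (14) and because $\psi$ is 1-Lipschitz.

Now apply (9) and sum over $\ell$. We obtain $E\le40J(q+1)(t+\Gamma)$, that is, $\kappa E\le\Delta(t+\Gamma)/2$. Since $\Gamma=\kappa E+X$ and $\Delta\le1$, it follows that $\Gamma\le\Delta t+2X$.

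Finally, sum (12) and use (11) and E1:
$$R(0,t]\ \ge\ (\mu+3\Delta)t-2\Gamma-\Delta t-O(L/\Delta)\ \ge\ \mu t-4X-O(L/\Delta).$$
This holds for every $t\le T$ on the events E1–E4, and it proves Theorem 2 for large enough $C_0$. □
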